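# Second-Order Duality Gaps for Learned Resource Allocations in Wireless Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the optimality lost when a wireless resource allocation policy is parameterized and trained in the dual domain. Known bounds are linear in the error $\epsilon$ with which the parameterization approximates every policy. We show that it suffices to approximate the policies that quantize each channel to $d$ levels. Under smoothness conditions met by fading interference channels, and with the error measured in a higher moment before the output is projected, the loss is $O(\epsilon^2+d^{-2})$. The performance functions need not be concave, and the optimal policy may be discontinuous. Under a further condition, also met by these channels, every policy that solves the dual training problem is within $O(\epsilon+d^{-1})$ of the optimal policy. For ReLU networks with $q$ weights and $n\ge2$ channels, the worst-case loss is of order $q^{-4/n}$, with upper and lower bounds that match up to a logarithmic factor.

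## I. Introduction

A wireless system observes a fading state $h$, allocates resources $p(h)$, and obtains a performance $f(p(h),h)$ whose average is what its users experience. Choosing the best policy $p$ is an infinite-dimensional problem, and interference makes it nonconvex. Its duality gap is nevertheless zero when the fading is nonatomic [2], [3].

Eisen, Zhang, Chamon, Lee, and Ribeiro [1] proposed to parameterize the policy and train it in the dual domain. Their main theorem bounds the resulting loss by $O(\epsilon)$ when the parameterization approximates every policy with mean error $\epsilon$. This analysis has been extended to smoothed model-free problems [4], statistical learning with nonconvex losses [5], and pointwise constraints [6]. In each case the bound remains linear in the approximation error.

The hypothesis of [1] is also demanding, because no fixed network approximates every measurable policy (Section IV). Rahimi, Pougkakiotis, and Kalogerias [7] discuss this tension and address it with growing kernel classes, for which they obtain rates under a source condition. Our first contribution is a weaker hypothesis that finite networks satisfy:

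> **(C1)** The bound of [1] holds, for both the primal and the dual value and up to a term that vanishes as $d$ grows, when only policies that quantize each channel to $d$ levels are approximated (Theorem 1(a)).

The next question is the order of the loss. Quantization is known to have a quadratic cost when the optimal decision is a smooth function of the state [9]. Optimal allocations under interference jump between sets of active users, so that analysis does not apply. We use instead the semiconvexity of the optimal *value*, in the spirit of the approximation of convex bodies by polytopes [10]:

> **(C2)** For smooth performance functions, quantization costs $O(d^{-2})$. If the approximation error is measured in a higher moment before the output is projected, the whole dual gap is $O(\epsilon^2+d^{-2})$ (Theorem 1(b),(c)).

A small gap does not by itself make the trained policy feasible. Elenter, Chamon, and Ribeiro [8] bound its infeasibility by $O(\sqrt\epsilon)$, where $\epsilon$ is a root mean square error. They require convex constraints, a strongly convex objective, and linearly independent constraint gradients. For nonconvex losses, [7] proves asymptotic feasibility up to a residual that vanishes if the dual function is differentiable. We obtain a rate for nonconvex problems:

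> **(C3)** Under a twist condition, which we verify for interference channels, every policy that solves the dual training problem is within $O(\epsilon+d^{-1})$ of the unique optimal policy and of its performance (Theorem 2).

The twist condition comes from optimal transport [11], and our proof is related to the stability estimates in [12], [13]. Finally, we express the gap in terms of network size:

> **(C4)** ReLU networks with $q$ weights attain a gap of order $q^{-4/n}$ up to a logarithmic factor. This exponent is optimal, and no bound linear in the approximation error can give better than $q^{-2/n}$ (Theorem 3).

Contributions (C2)–(C4) use a fading density and smoothness in the channel. These conditions are not required in [1], [4]–[8], but they hold for the capacity functions of [1] under Rayleigh fading.

## II. Resource Allocation over Fading Channels

Let $h\in\mathbb R^n_+$ be random and let $\mathcal A\subset\mathbb R^m$ be a compact set of allocations. The set $\mathcal P$ of policies consists of all Borel maps $p:\mathbb R_+^n\to\mathcal A$. The performance $f(a,h)\in\mathbb R^u$ is continuous in $a$ and Borel in $h$, and $\bar f(h):=\max_{a\in\mathcal A}\|f(a,h)\|_\infty$ is integrable. Writing $F(p):=\mathbb E f(p(h),h)$, we consider

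$$
P^*:=\sup\{g_0(x):\ x\le F(p),\ g(x)\ge0,\ x\in\mathcal X,\ p\in\mathcal P\}.\tag{1}
$$

The set $\mathcal X$ is convex, $g_0$ and the components of $g$ are concave, and $P^*$ is assumed finite. Norms without a subscript are Euclidean.

**Example 1 (Interference channel).** Let $h$ collect the gains $H_{ij}$ from transmitter $j$ to receiver $i$. Any of the cross gains may be fixed at zero and omitted from $h$. For $0\in\mathcal A\subseteq[0,p_{\max}]^m$ and $i=1,\dots,m$, set

$$
f_i(a,h)=\log\Big(1+\frac{H_{ii}a_i}{1+\sum_{j\ne i}H_{ij}a_j}\Big),\qquad f_{m+i}(a,h)=-a_i .
$$

Take $g_0$ to be a positively weighted sum of $x_1,\dots,x_m$, and impose average power budgets $\bar p_i>0$ through $\mathcal X=\{x:x_{m+i}\ge-\bar p_i\ \forall i\}$. Different choices of $\mathcal A$ give continuous power control, on/off transmission, and time division. The case $m=1$ is the point-to-point channel.

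### A. Learning formulations

A parameterization is a family $\phi_\theta\in\mathcal P$, $\theta\in\Theta$. We write $P^*_\phi$ for the value of (1) when $p$ is restricted to this family.

For an integer $d\ge2$, let $t_j=j/(d-j)$ for $0\le j<d$, and let $t_d=\infty$. Products of the intervals $I_j=[t_j,t_{j+1})$ divide $\mathbb R_+^n$ into $d^n$ *cells*. A function is *$d$-level* if it is constant on each cell, and $\mathcal P_d$ is the set of $d$-level policies.

**Definition 1.** A parameterization is *$(\epsilon,d)$-universal* if every $p\in\mathcal P_d$ admits a $\theta$ with $\mathbb E\|p(h)-\phi_\theta(h)\|_\infty\le\epsilon$.

The $\epsilon$-universality of [1] asks the same for all $p\in\mathcal P$, so it implies Definition 1 for every $d$. We measure the effect of an approximation error by

$$
\omega(\epsilon):=\sup\{\|F(p)-F(p')\|_\infty:\ p,p'\in\mathcal P,\ \mathbb E\|p-p'\|_\infty\le\epsilon\}.
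$$

The Lipschitz assumption of [1] gives $\omega(\epsilon)\le L\epsilon$.

A model is often made admissible by clipping or rounding its raw output. Let $\Pi$ be a Borel nearest-point map onto $\mathcal A$. Fix an exponent $r>2$. If $h$ is bounded, $r=2$ is also allowed.

**Definition 2.** A parameterization $\phi_\theta=\Pi\circ\psi_\theta$ is *strongly $(\epsilon,d)$-universal* if every $d$-level function $v$ with values within distance one of $\mathcal A$ admits a $\theta$ with $\mathbb E\|v(h)-\psi_\theta(h)\|^r\le\epsilon^r$.

## III. Lagrangian Dual Problem

For multipliers $\lambda,\mu\ge0$, let

$$
\mathcal L(p,x,\lambda,\mu)=g_0(x)+\mu^Tg(x)+\lambda^T(F(p)-x).
$$

Its supremum over $x\in\mathcal X$ and $p\in\mathcal P$ is $D(\lambda,\mu)$. Restricting $p$ to the parameterization gives $D_\phi(\lambda,\mu)$, whose infimum over the multipliers is $D_\phi^*$. Section III-A compares $D^*_\phi$ and $P^*_\phi$ with $P^*$, and Section III-B studies the trained policy.

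### A. Suboptimality of the dual problem

The first two assumptions are among those of [1].

**Assumption 1.** The law of $h$ is nonatomic.

**Assumption 2.** There are $p_0\in\mathcal P$, $x_0\in\mathcal X$, and $s>0$ with $g(x_0)>0$ and $F(p_0)-x_0\ge s\mathbf 1$.

The next three give the second-order rates.

**Assumption 3.** The channel has a density bounded by $B\prod_k w(h_k)$, where $w$ is a probability density on $\mathbb R_+$ such that $(1+t)^jw(t)$ is bounded for every $j$. We set $W:=\sup_t(1+t)^6w(t)$.

**Assumption 4.** For all $i$ and $a\in\mathcal A$, the function $f_i(a,\cdot)$ has an $M$-Lipschitz gradient on $\mathbb R^n_+$. Moreover, $\|\nabla_hf_i(a,h)\|_\infty\le G$ and $|f_i(a,0)|\le G$.

**Assumption 5.** Either $\mathcal A$ is finite, or $\mathcal A$ is convex and $f$ is twice continuously differentiable near $\mathcal A\times\mathbb R^n_+$, with first and second derivatives bounded on that set by a polynomial in $\|h\|$.

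Assumption 3 covers Rayleigh, Rician, and log-normal fading, and it allows dependent channels. Assumptions 4 and 5 concern only $f$ and $\mathcal A$. They impose no regularity on the optimal policy.

Let $\mathcal S=\{\lambda\ge0:\|\lambda\|_1=1\}$. Define the *regret* of a policy and the *deficiency* of a parameterization by

$$
R_\lambda(p):=\mathbb E\max_{a\in\mathcal A}\lambda^Tf(a,h)-\lambda^TF(p),\qquad
\delta_\phi:=\sup_{\lambda\in\mathcal S}\inf_\theta R_\lambda(\phi_\theta).
$$

Let $\rho_d$ be the deficiency of $\mathcal P_d$. With $Q$ ranging over the cells, put

$$
\kappa_d:=2u\max_Q\mathbb E[\bar f(h)1_Q(h)],\qquad \Lambda:=\frac{P^*-g_0(x_0)}s .
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. Every parameterization with $\delta_\phi\le s$ satisfies*

$$
P^*-\Lambda\delta_\phi\le D_\phi^*\le P^*.\tag{2}
$$

*(a) Both $\rho_d$ and $\kappa_d$ tend to zero as $d\to\infty$. If $\phi$ is $(\epsilon,d)$-universal, then $\delta_\phi\le\omega(\epsilon)+\rho_d$. If in addition $\omega(\epsilon)+\rho_d+\kappa_d\le s$, then*

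$$
P^*-\Lambda\big(\omega(\epsilon)+\rho_d+\kappa_d\big)\le P_\phi^*\le D_\phi^*\le P^*.\tag{3}
$$

*(b) Under Assumptions 3 and 4,*

$$
\rho_d\le\frac{3nBW(G+M)}{d^2},\qquad \kappa_d\le2uBG\Big(\frac Wd\Big)^n.\tag{4}
$$

*(c) Under Assumptions 3–5 there is a constant $C$, depending only on problem (1) and $r$, such that every strongly $(\epsilon,d)$-universal parameterization satisfies*

$$
\delta_\phi\le C(\epsilon^2+d^{-2}).\tag{5}
$$

*Proof:* See Appendix A. ∎

If $\phi$ is $\epsilon$-universal and $\omega(\epsilon)\le L\epsilon<s$, letting $d\to\infty$ in (3) recovers the bound $P^*-\Lambda L\epsilon\le D^*_\phi\le P^*$ of [1]. Monotonicity of $g_0$ and strict feasibility of the parameterized problem are not needed. For finite $d$, part (b) makes the cost of quantization quadratic for every compact $\mathcal A$. This holds for the dual value in every dimension, and for the primal value when $n\ge2$. Part (c) makes the dual bound quadratic in $\epsilon$ as well.

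**Remark 1.** The bound in [1] is also stated with $\|\lambda^*\|_1$ in place of $\Lambda$, where $\lambda^*$ is an optimal multiplier of (1). That version fails in general. Take $\mathcal A=[0,1]$, $f=a$, $\mathcal X=\mathbb R$, $g_0(x)=-[1-x]_+^2$, and the family of all policies with values in $[0,1-\epsilon]$. Then $P^*=0$ and $\lambda^*=0$, but $D_\phi^*=-\epsilon^2$.

### B. Recovery of the optimal policy

To pass from values to policies, we ask that different allocations respond differently to a change in the channel. We also ask that the utility not be saturated.

**Assumption 6 (Twist).** There are a nonempty index set $\mathcal I$ and a constant $T$ such that, for all $\lambda\ge0$, $a,b\in\mathcal A$, and $h$,

$$
\min_{i\in\mathcal I}\lambda_i\cdot\big(\|a-b\|_\infty+\|f(a,h)-f(b,h)\|_\infty\big)
\le T(1+\|h\|_1)^3\,\big\|\nabla_h\lambda^Tf(a,h)-\nabla_h\lambda^Tf(b,h)\big\|_1 .
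$$

**Assumption 7.** Problem (1) has a solution $(p^*,x^*)$. For each $i\in\mathcal I$, some increase of the $i$th coordinate of $x^*$ strictly increases $g_0$ while preserving $x\in\mathcal X$ and $g(x)\ge0$.

**Theorem 2.** *Under Assumptions 1–4, 6, and 7 there are $c,C>0$, depending only on problem (1), with the following property. Suppose that $\delta_\phi+\eta\le c$ and that $\theta\in\Theta$, $x\in\mathcal X$, and $\lambda,\mu\ge0$ satisfy*

$$
D_\phi(\lambda,\mu)\le D_\phi^*+\eta,\qquad \mathcal L(\phi_\theta,x,\lambda,\mu)\ge D_\phi(\lambda,\mu)-\eta.\tag{6}
$$

*Then*

$$
\mathbb E\|\phi_\theta-p^*\|_\infty+\|F(\phi_\theta)-F(p^*)\|_\infty\le C\sqrt{\delta_\phi+\eta}.\tag{7}
$$

*Moreover, the optimal policy is almost surely unique.*

*Proof:* See Appendix B. ∎

Condition (6) says that the dual training problem has been solved to accuracy $\eta$. In the setting of Theorem 1(c), any policy obtained this way delivers the optimal service $x^*$ up to $O(\epsilon+d^{-1}+\sqrt\eta)$ in every component. No averaging or randomization is involved, and the optimal multipliers need not be unique.

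The next proposition verifies the assumptions for interference channels of any strength.

**Proposition 1.** *Suppose that the fading in Example 1 satisfies Assumption 3. Then Assumptions 1, 2, 4, 6, and 7 hold, and Assumption 5 holds if $\mathcal A$ is finite or convex. Also, $\omega(\epsilon)=O(\epsilon^\alpha)$ for every $\alpha\in(0,1)$.*

*Proof:* See Appendix C. ∎

**Remark 2.** Under Definition 1, neither the linear term in (3) nor the square root in (7) can be improved. Let $h$ be uniform on $[0,1]$, and take $\mathcal A=\{0,1\}$, $f=a(h-1/2)$, $g_0(x)=x$, and $\mathcal X=\mathbb R$. For $\epsilon\le1/4$, consider all policies with $F(p)\le P^*-\epsilon/4$. This family is $\epsilon$-universal, since any policy joins it when switched off on $[1-\epsilon,1]$. Its dual value is $P^*-\epsilon/4$. That value is attained by the threshold policy $1\{h\ge1/2+\sqrt{\epsilon/2}\}$, which is at distance $\sqrt{\epsilon/2}$ from $p^*$.

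## IV. Deep Neural Networks

An *architecture* is a directed acyclic graph of ReLU and linear units with $n$ inputs and $m$ outputs. Its weights, including the biases, form $\theta\in\mathbb R^q$. It computes a map $\psi_\theta$, and the policy is $\phi_\theta=\Pi\circ\psi_\theta$.

No architecture is $\epsilon$-universal in the sense of [1] when $\mathcal A=[0,1]^m$ and $\epsilon<1/4$. Indeed, its policies have finite pseudo-dimension and hence form a totally bounded subset of $L^1$ [19]. Under Assumption 1, however, independent events of probability $1/2$ give infinitely many policies at mutual distance $1/2$. Definition 1 avoids this obstruction and leads to the following rate.

**Theorem 3.** *(a) Let $n\ge2$, let Assumptions 1–4 hold, and suppose that $\omega(\epsilon)\le L\epsilon^\alpha$ for some $\alpha\in(0,1]$. For all large $q$ there is an architecture with at most $q$ weights such that*

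$$
\max\{\delta_\phi,\ P^*-D^*_\phi,\ D^*_\phi-P^*_\phi\}\le C(\log q)^{2/n}\,q^{-4/n}.\tag{8}
$$

*Here $C$ depends only on $n,m,u,\mathcal A,\Lambda,B,W,G,M,L,\alpha$.*

*(b) For each $n$ there is a constant $c>0$ with the following property. For every architecture with $q$ weights and $m=n$, there is a problem for which*

$$
\inf_\theta\mathbb E\|\phi_\theta-p^*\|_\infty\ge c\,q^{-2/n},\qquad P^*-D_\phi^*\ge c\,q^{-4/n}.\tag{9}
$$

*This problem satisfies $\omega(\epsilon)\le n\epsilon$ and Assumptions 1–7, with constants depending only on $n$.*

*Proof:* See Appendix D. ∎

Apply part (b) to the architecture of part (a). Its approximation error is at least of order $q^{-2/n}$, even for the single policy $p^*$, while its gap is of order $q^{-4/n}$ up to a logarithm. Thus (8) cannot follow from any bound that is linear in the approximation error. Theorem 2 also shows that, under its assumptions and with $\eta=O(q^{-4/n})$, dual training attains the first rate in (9) up to a factor $(\log q)^{1/n}$.

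The networks in part (a) are deep and use weights of high precision.

## V. Conclusion

We have shown that the cost of parameterizing a smooth resource allocation problem is of second order, even when the problem is nonconvex and its solution is discontinuous. For interference channels, solving the dual training problem also recovers the optimal policy. For ReLU networks, the exponents in both statements are optimal over the class of problems considered. The results apply to approximate global solutions of the training problem. They do not assert that gradient methods find such solutions.

## Appendix A: Proof of Theorem 1

We use two classical results.

- **Lyapunov–Aumann theorem [18].** Under Assumption 1, the set $F(\mathcal P)$ is convex and compact.
- **Shapley–Folkman lemma.** For finitely many sets $Z_Q\subset\mathbb R^u$, each point of $\operatorname{conv}\sum_QZ_Q$ is a sum of points $z_Q\in\operatorname{conv}Z_Q$, all but at most $u$ of which lie in $Z_Q$. Its use for duality gaps goes back to [14].

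By the first result, (1) is a convex program in $(x,F(p))$. Assumption 2 then gives $\inf D=P^*$, as in [3].

For $\lambda\in\mathcal S$, write $\ell=\lambda^Tf$ and $V(h)=\max_a\ell(a,h)$. Let $a(h)$ be a Borel maximizer, which exists by the measurable maximum theorem.

### A. Proof of (2)

The Lagrangian separates in $p$ and $x$, so $D_\phi(\lambda,\mu)=D(\lambda,\mu)-\inf_\theta R_\lambda(\phi_\theta)$ for all multipliers. Hence

$$
D(\lambda,\mu)-\|\lambda\|_1\delta_\phi\le D_\phi(\lambda,\mu)\le D(\lambda,\mu).\tag{10}
$$

The right inequality gives $D_\phi^*\le P^*$. Weak duality and evaluation at $(p_0,x_0)$ give

$$
D(\lambda,\mu)\ge P^*,\qquad D(\lambda,\mu)\ge g_0(x_0)+s\|\lambda\|_1.\tag{11}
$$

Average these inequalities with weights $1-\delta_\phi/s$ and $\delta_\phi/s$. Substituting in (10) yields $D_\phi(\lambda,\mu)\ge P^*-\Lambda\delta_\phi$.

### B. Proof of part (a)

The map $h\mapsto f(\cdot,h)$ is integrable with values in the separable space $C(\mathcal A;\mathbb R^u)$. Continuous compactly supported maps are dense among such maps, and the cells shrink uniformly on bounded sets. There are therefore $d$-level maps $f_d$ with

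$$
\mathbb E\max_a\|f(a,h)-f_d(a,h)\|_\infty\to0.
$$

Maximizing $\lambda^Tf_d$ on each cell gives a policy whose regret is at most twice this quantity. Thus $\rho_d\to0$.

The change of variables $h_k\mapsto h_k/(1+h_k)$ turns the cells into cubes of side $1/d$ in $[0,1]^n$. The finite measure $\bar f\,d\mathbb P$ has no point masses, so compactness gives $\kappa_d\to0$.

The bound $\delta_\phi\le\omega(\epsilon)+\rho_d$ follows by approximating a best $d$-level policy for each $\lambda\in\mathcal S$.

To prove (3), let $Z_Q=\{\mathbb E[f(a,h)1_Q]:a\in\mathcal A\}$. These sets are compact and their sum is $F(\mathcal P_d)$. Fix $y\in F(\mathcal P)$. By the definition of $\rho_d$,

$$
\min_{\lambda\in\mathcal S}\ \max_{z\in\operatorname{conv}F(\mathcal P_d)}\lambda^T(z-y)\ge-\rho_d .
$$

The minimax theorem gives a point $z\ge y-\rho_d\mathbf 1$ in this convex hull. Apply the Shapley–Folkman lemma to $z$, and replace each exceptional summand by any point of $Z_Q$. The result lies in $F(\mathcal P_d)$ and differs from $z$ by at most $\kappa_d$ in each coordinate. With $e=\omega(\epsilon)+\rho_d+\kappa_d$, Definition 1 now gives a $\theta$ such that

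$$
F(\phi_\theta)\ge y-e\mathbf 1.\tag{12}
$$

Let $(p,x)$ be feasible for (1), and put $t=e/s$. Apply (12) to $y=(1-t)F(p)+tF(p_0)\in F(\mathcal P)$. Then

$$
F(\phi_\theta)\ge(1-t)x+tx_0.
$$

By concavity, the point on the right is feasible and $P^*_\phi\ge(1-t)g_0(x)+tg_0(x_0)$. Taking the supremum over $(p,x)$ gives $P^*_\phi\ge P^*-\Lambda e$. Weak duality completes (3).

### C. Proof of part (b)

Assumption 4 gives $\bar f(h)\le G\prod_k(1+h_k)$. Also,

$$
\int_{I_j}(1+t)w(t)\,dt\le W\int_{I_j}(1+t)^{-2}dt=\frac Wd .
$$

Together these prove the bound on $\kappa_d$.

To bound $\rho_d$, fix $\lambda\in\mathcal S$. Assumption 4 implies

$$
|\ell(a,h')-\ell(a,h)-\nabla_h\ell(a,h)^T(h'-h)|\le\tfrac M2\|h'-h\|^2.\tag{13}
$$

Let $y(h)$ be the partial gradient $\nabla_h\ell$ at $(a(h),h)$, so that $\|y\|_\infty\le G$, and put $\gamma(h)=y(h)+Mh$. The loss from using $a(h')$ in state $h$ is $\Delta(h',h):=V(h)-\ell(a(h'),h)\ge0$. Applying (13) twice gives

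$$
\begin{aligned}
\Delta(h',h)+\Delta(h,h')&=[\ell(a(h),h)-\ell(a(h),h')]+[\ell(a(h'),h')-\ell(a(h'),h)]\\
&\le(\gamma(h)-\gamma(h'))^T(h-h').
\end{aligned}\tag{14}
$$

In particular, $\gamma_k$ is nondecreasing in $h_k$.

Let $\nu$ be the law with density $\prod_kw(h_k)$, and let $\bar t$ denote the $w$-weighted mean of the interval containing $t$. Cells with $\nu(Q)=0$ have probability zero and can be ignored. In any other cell, draw $h,h'$ independently from $\nu(\cdot\mid Q)$. By symmetry and (14), the mean of $\Delta(h',h)$ is at most the mean of $\sum_k\gamma_k(h)(h_k-\bar h_k)$.

Choose a point $h'=h_Q$ that does at least as well as this average, and let $p=a(h_Q)$ on $Q$. Since $\Delta\ge0$, Assumption 3 gives

$$
R_\lambda(p)\le B\sum_{k=1}^n\int\gamma_k(h)(h_k-\bar h_k)\,d\nu(h).\tag{15}
$$

Fix $k$ and all other coordinates, and regard $\gamma_k$ and $y_k$ as functions of $t=h_k$.

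*Bounded intervals.* For $j\le d-2$, put $\beta_j=(1+t_j)^{-2}$. Then

$$
|I_j|=\frac d{(d-j)(d-j-1)}\le\frac2{d\beta_j},\qquad \int_{I_j}w\le W\beta_j^3|I_j|.
$$

The covariance of two bounded variables is at most a quarter of the product of their ranges. Since $\gamma_k$ is monotone, it follows that

$$
\int_{I_j}\gamma_k(t)(t-\bar t)w(t)\,dt\le\frac W{d^2}\,\beta_j\big[y_k(t_{j+1})-y_k(t_j)+M|I_j|\big].
$$

The numbers $\beta_j$ decrease from $1$, and the partial sums of the increments of $y_k$ are at most $2G$. Summation by parts therefore gives $\sum_j\beta_j[y_k(t_{j+1})-y_k(t_j)]\le2G$. Since $\sum_j\beta_j|I_j|\le2$, the bounded intervals contribute at most $2W(G+M)/d^2$.

*Unbounded interval.* Put $v=t-(d-1)$. On this interval, $\int|t-\bar t|w\le2\int vw$ and $\int t(t-\bar t)w\le\int v^2w$. Its contribution is thus at most

$$
W\int_0^\infty\frac{2Gv+Mv^2}{(d+v)^6}\,dv=W\Big(\frac G{10d^4}+\frac M{30d^3}\Big)\le\frac{W(G+M)}{d^2}.
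$$

Each integral in (15) is therefore at most $3W(G+M)/d^2$, which proves (4).

### D. Proof of part (c)

Fix $\lambda\in\mathcal S$ and let $p$ maximize $\lambda^TF$ over $\mathcal P_d$, so that $R_\lambda(p)\le\rho_d$. By part (b), it suffices to find a $\theta$ with $\lambda^T(F(p)-F(\phi_\theta))\le C(\epsilon^2+d^{-2})$.

*Finite $\mathcal A$.* Let $\varsigma$ be the least distance between distinct allocations, and apply Definition 2 to $v=p$. Then $\phi_\theta=p$ unless $\|\psi_\theta-p\|\ge\varsigma/2$. The pointwise loss is therefore at most $8\varsigma^{-2}\bar f\,\|\psi_\theta-p\|^2$. All moments of $\bar f$ are finite, so Hölder's inequality bounds the mean loss by $C\epsilon^2$. If $h$ is bounded, so is $\bar f$, and $r=2$ suffices.

*Convex $\mathcal A$.* Let $\Gamma(h)$ be an increasing polynomial in $\|h\|_1$ that bounds the gradient and Hessian of $\ell$, uniformly in $a\in\mathcal A$ and $\lambda\in\mathcal S$. Put $z(h)=\nabla_a\ell(p(h),h)$, and let $\bar z$ be its conditional mean given the cell, with $\bar z=0$ on null cells. Optimality of $p$ on each cell gives $\bar z^T(a-p)\le0$ for all $a\in\mathcal A$.

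Apply Definition 2 to the $d$-level function

$$
v=p+\frac{\bar z}{1+\|\bar z\|}.
$$

Write $b=\Pi\psi_\theta$ and $\xi=\|\psi_\theta-v\|$. The projection inequality $(\psi_\theta-b)^T(p-b)\le0$ yields

$$
0\le(v-p)^T(p-b)\le(v-\psi_\theta)^T(p-b)-\|p-b\|^2\le\xi\|p-b\|-\|p-b\|^2.
$$

Hence $\|p-b\|\le\xi$ and $\bar z^T(p-b)\le(1+\|\bar z\|)\xi^2/4$. Taylor's formula now gives

$$
\begin{aligned}
\ell(p,h)-\ell(b,h)&\le\bar z^T(p-b)+\|z-\bar z\|\,\xi+\tfrac12\Gamma\xi^2\\
&\le(1+\|\bar z\|+\Gamma)\,\xi^2+\tfrac12\|z-\bar z\|^2.
\end{aligned}
$$

By Jensen's inequality, the moments of $\|\bar z\|$ are bounded by those of $\Gamma$. The first term therefore has mean at most $C\epsilon^2$, as in the finite case.

For the second term, let $\underline h$ be the lower corner of the cell containing $h$. Then $0\le h_k-\underline h_k\le(1+h_k)^2/d$. A conditional mean minimizes squared error, so

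$$
\mathbb E\|z-\bar z\|^2\le\mathbb E\|z-\nabla_a\ell(p,\underline h)\|^2\le\mathbb E\big[\Gamma^2\|h-\underline h\|^2\big]\le Cd^{-2}.
$$

All constants are uniform in $\lambda$, and (5) follows. ∎

## Appendix B: Proof of Theorem 2

We first show that two policies with small regret have nearly the same sensitivity to the channel.

**Lemma 1.** *Under Assumptions 3 and 4 there is a constant $C$ such that, for all $\lambda\ge0$ and $p_1,p_2\in\mathcal P$, the function $\ell=\lambda^Tf$ satisfies*

$$
\mathbb E\big[(1+\|h\|_1)^3\|\nabla_h\ell(p_1(h),h)-\nabla_h\ell(p_2(h),h)\|_1\big]\le C\sqrt{\|\lambda\|_1\big(R_\lambda(p_1)+R_\lambda(p_2)\big)}.
$$

*Proof:* By homogeneity, take $\lambda\in\mathcal S$, and use the notation $V$, $a(h)$, $y(h)$ of Appendix A. For a policy $p$, let $\Delta_p(h)=V(h)-\ell(p(h),h)$, whose mean is $R_\lambda(p)$. Since $\ell(p(h),h')\le V(h')$ and $\ell(a(h'),h)\le V(h)$,

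$$
\ell(p(h),h')-\ell(p(h),h)\le\ell(a(h'),h')-\ell(a(h'),h)+\Delta_p(h).
$$

Fix a coordinate $k$ with unit vector $e_k$, and let $z_p(h)$ be the $k$th component of $\nabla_h\ell(p(h),h)$. Extend $y_k$ by $-G$ outside $\mathbb R_+^n$. Taking $h'=h\pm\tau e_k$ and applying (13) gives, for every $\tau>0$,

$$
y_k(h-\tau e_k)-M\tau-\frac{\Delta_p(h)}\tau\le z_p(h)\le y_k(h+\tau e_k)+M\tau+\frac{\Delta_p(h)}\tau.\tag{16}
$$

When $h_k<\tau$, the left inequality holds because $z_p\ge-G$. Consequently,

$$
|z_{p_1}-z_{p_2}|\le b_\tau+\frac{\Delta_{p_1}+\Delta_{p_2}}\tau,\qquad b_\tau(h):=y_k(h+\tau e_k)-y_k(h-\tau e_k)+2M\tau.\tag{17}
$$

Applying (16) to the policy $a(\cdot)$ shows that $b_\tau\ge0$. When $b_\tau$ is integrated along the $k$th coordinate, the two translates of $y_k$ cancel except on two intervals of length $2\tau$. Thus, for $j\ge1$,

$$
\int_{[0,j]^n}b_\tau\,dh\le4(G+M)j^n\tau.\tag{18}
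$$

The shell $\{j\le1+\|h\|_1<j+1\}$ lies in $[0,j]^n$. On it, the fading density is at most $C_1j^{-n-8}$ by Assumption 3. Use (17) and (18) on this shell with $\tau=(j+1)^3t$, and sum over $j$. For every $t>0$,

$$
\mathbb E\big[(1+\|h\|_1)^3|z_{p_1}-z_{p_2}|\big]\le4C_1(G+M)\,t\sum_{j\ge1}\frac{(j+1)^6}{j^8}+\frac{R_\lambda(p_1)+R_\lambda(p_2)}t .
$$

The series converges. Taking the infimum over $t$ and summing over $k$ proves the lemma. ∎

We now prove the theorem, taking $c\le s/2$. By (2), (6), and (10),

$$
D(\lambda,\mu)\le P^*+\eta+\|\lambda\|_1\delta_\phi.
$$

Combining this with (11) gives $\|\lambda\|_1\le2\Lambda+1$. Put $\zeta=\eta+(2\Lambda+1)\delta_\phi$, so that $D(\lambda,\mu)\le P^*+\zeta$.

For every $p\in\mathcal P$ and $x'\in\mathcal X$,

$$
R_\lambda(p)\le D(\lambda,\mu)-\mathcal L(p,x',\lambda,\mu).
$$

Since $\mathcal L(p^*,x^*,\lambda,\mu)\ge P^*$, we get $R_\lambda(p^*)\le\zeta$. By (6) and (10), we also get $R_\lambda(\phi_\theta)\le\zeta$.

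For $i\in\mathcal I$, let $x^*+\tau_ie_i$ be the point in Assumption 7. Then

$$
P^*+\zeta\ge\mathcal L(p^*,x^*+\tau_ie_i,\lambda,\mu)\ge g_0(x^*+\tau_ie_i)-\tau_i\lambda_i .
$$

Because $g_0(x^*+\tau_ie_i)>P^*$, choosing $c$ small bounds $\min_{i\in\mathcal I}\lambda_i$ below by a positive constant that depends only on the problem. Assumption 6 and Lemma 1, applied to $\phi_\theta$ and $p^*$, now give (7).

For uniqueness, take the parameterization to be all of $\mathcal P$, so that $\delta_\phi=0$. For every $\eta>0$, any solution of (1) satisfies (6) together with any $\eta$-optimal multipliers. Letting $\eta\to0$ in (7) finishes the proof. ∎

## Appendix C: Proof of Proposition 1

Assumption 1 follows from the existence of a density. Assumption 2 holds with $p_0=0$ and $x_0=(-\mathbf 1,-\bar p)$. A solution exists because $F(\mathcal P)$ is compact, and Assumption 7 then holds with $\mathcal I=\{1,\dots,m\}$.

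Let $S_i(a)=1+(Ha)_i$. For $i\le m$,

$$
f_i=\log S_i-\log(S_i-H_{ii}a_i),
$$

and both arguments are at least one. Differentiating gives Assumption 4 with $G=p_{\max}$ and $M=mp_{\max}^2$, as well as the derivative bounds in Assumption 5. It also gives $|\partial f_i/\partial a_j|\le H_{ij}$ on $[0,p_{\max}]^m$, and hence

$$
\|f(a,h)-f(b,h)\|_\infty\le(1+\|h\|_1)\|a-b\|_\infty.\tag{19}
$$

The bound on $\omega$ follows from (19) and Hölder's inequality.

It remains to verify the twist condition. Put $\pi_i(a)=a_i/S_i(a)$ and $K=1+p_{\max}\|h\|_1$. The derivative of $\lambda^Tf$ with respect to $H_{ii}$ is $\lambda_i\pi_i(a)$. In view of (19), it suffices to show that

$$
\|a-b\|_\infty\le K^2\|\pi(a)-\pi(b)\|_\infty.\tag{20}
$$

Let $v_i=|a_i-b_i|$ and $\xi=K\|\pi(a)-\pi(b)\|_\infty$. The identity

$$
a_i-b_i=\pi_i(a)(H(a-b))_i+(\pi_i(a)-\pi_i(b))S_i(b)
$$

gives $v_i\le\pi_i(a)(Hv)_i+\xi$. In particular, $v_i\le\xi$ whenever $a_i=0$. There is therefore a least $t\ge0$ with $v\le\xi\mathbf 1+ta$.

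If $t>0$, equality holds at some index $i$ with $a_i>0$. At that index,

$$
ta_i\le\pi_i(a)\big(\xi\|h\|_1+t(S_i(a)-1)\big)=ta_i+\pi_i(a)(\xi\|h\|_1-t).
$$

Thus $t\le\xi\|h\|_1$ in all cases. It follows that $\|v\|_\infty\le K\xi$, which is (20). ∎

## Appendix D: Proof of Theorem 3

### A. Upper bound

We construct an $(\epsilon,d)$-universal architecture by bit extraction, a technique of [15] that was used for approximation in [16]. Let $N=d^n$ and $\beta=\lceil(2/\alpha)\log_2d\rceil$, and choose $A$ with $\mathcal A\subset[-A,A)^m$.

Fix $p\in\mathcal P_d$ and one output coordinate. Rescale its values to $[0,1)$ and truncate them to $\beta$ binary digits. This assigns a *code* to each cell. Number the cells from $0$ to $N-1$, and group them in consecutive blocks of size $K=\lceil\sqrt{N/\beta}\rceil$, padding the last block with zeros. The network has four stages.

1. **Find the cell.** The cell index is $J=\sum_kd^{k-1}\sum_{j=1}^{d-1}1\{h_k\ge t_j\}$. Replace each indicator by a ramp made of two ReLUs. With sufficiently steep ramps, $J$ is exact outside an event of probability $2^{-\beta}$. This uses $O(nd)$ weights.

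2. **Find the block.** For integer $J$, we have $1\{J\ge iK\}=[J-iK+1]_+-[J-iK]_+$. Affine combinations of $J$ and these indicators give $J'=J\bmod K$ and the number $z_0\in[0,1)$ whose $K\beta$ binary digits list the codes in the block. This uses $O(N/K+1)$ weights.

3. **Extract the digits.** Compute $b_j=1\{z_{j-1}\ge1/2\}$ and $z_j=2z_{j-1}-b_j$ for $j\le K\beta$. Each $z_j$ is a multiple of $2^{-K\beta}$, so two ReLUs compute each $b_j$ exactly. Linear combinations of the digits give the codes $v_0,\dots,v_{K-1}\in[0,1)$. This uses $O(K\beta)$ weights.

4. **Select the code.** Compute $\sum_i[v_i-|J'-i|]_+=v_{J'}$ and undo the rescaling. This uses $O(K)$ weights.

Repeat the construction for each output. The graph does not depend on $p$. Since $n\ge2$, it has $O(\sqrt{d^n\log d})$ weights, with a constant depending on $n,m,\alpha$.

Outside the exceptional event,

$$
\|\Pi\psi_\theta-p\|\le2\|\psi_\theta-p\|\le4A\sqrt m\,2^{-\beta}.
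$$

On that event, the error in each coordinate is at most $2A$. The architecture is therefore $(\epsilon,d)$-universal with $\epsilon=6A\sqrt m\,2^{-\beta}$, and $\omega(\epsilon)=O(d^{-2})$.

By Theorem 1(a),(b), the left side of (8) is $O(d^{-2})$ for large $d$. A budget of $q$ weights allows $d$ of order $(q^2/\log q)^{1/n}$, which proves (8).

### B. Lower bound

Let $h$ be uniform on $[0,1]^n$. Take $\mathcal A=[0,1]^n$, $u=1$, $\mathcal X=\mathbb R$, $g_0(x)=x$, and $g\equiv1$. The dual function is finite only at $\lambda=1$, so $D^*_\phi=\sup_\theta F(\phi_\theta)$.

*A family of problems.* Fix a nonzero smooth function $\chi$ with compact support in $(0,1)^n$ and Hessian norm at most $1/2$. Divide the unit cube into $N=K^n$ equal cubes with lower corners $c_j$. For $\sigma\in\{\pm1\}^N$, define on $\mathbb R^n$

$$
\xi_\sigma(h)=K^{-2}\sum_j\sigma_j\chi(K(h-c_j)),\qquad V_\sigma(h)=\tfrac12\|h\|^2+\xi_\sigma(h).
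$$

The Hessian of $V_\sigma$ has eigenvalues in $[1/2,3/2]$, so $\nabla V_\sigma$ is a diffeomorphism of $\mathbb R^n$. It is the identity outside the unit cube, and therefore maps that cube onto itself.

The convex conjugate $V_\sigma^*$ has Hessian eigenvalues in $[2/3,2]$. It vanishes at zero, and its gradient also maps the cube onto itself. Set

$$
f(a,h)=a^Th-V_\sigma^*(a).
$$

Then $\nabla_hf=a$ and $\nabla_af=h-\nabla V^*_\sigma(a)$. These identities give $\omega(\epsilon)\le n\epsilon$ and Assumptions 4–6, with $G=n$, $M=1$, and $T=n+1$. Assumptions 1, 3, and 7 are immediate, and Assumption 2 holds with $s=\Lambda=1$.

The optimal policy is $p^*=\nabla V_\sigma$ on the cube. Strong concavity in $a$ gives

$$
P^*-F(p)\ge\tfrac13\,\mathbb E\|p-p^*\|^2.\tag{21}
$$

*Choice of signs.* Let $b_\theta(h)\in\{\pm1\}$ be the sign of $(\phi_\theta(h))_1-h_1$, taken to be $+1$ at zero. A binary class with $q$ real parameters that is computed by $t$ arithmetic operations and comparisons has VC dimension $O(qt)$ [17]. Here $\Pi$ is coordinatewise clipping and $t=O(q)$. The VC dimension of $\{b_\theta\}$ is thus at most $v=C_0q^2$ for an absolute integer constant $C_0$.

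Let $K$ be the least integer with $K^n\ge64v$, and draw $\sigma$ uniformly. For any $N$ points $h^{(j)}$, the lemmas of Sauer and Massart [20] give

$$
\mathbb E_\sigma\sup_\theta\frac1N\sum_j\sigma_jb_\theta(h^{(j)})\le\sqrt{\frac{2v\log(eN/v)}N}\le\frac12.\tag{22}
$$

Put $c_\chi=\int|\partial_1\chi|>0$. Then $\mathbb E|\partial_1\xi_\sigma|=c_\chi/K$, and

$$
\mathbb E[b_\theta\,\partial_1\xi_\sigma]=\frac1K\int_{[0,1]^n}\partial_1\chi(z)\,\frac1N\sum_j\sigma_jb_\theta(c_j+z/K)\,dz.
$$

Move the supremum over $\theta$ inside the integral, average over $\sigma$, and apply (22) for each $z$. The sign of $\partial_1\chi(z)$ does not matter, because $\sigma$ is symmetric. It follows that some $\sigma$ satisfies

$$
\sup_\theta\mathbb E[b_\theta\,\partial_1\xi_\sigma]\le\frac{c_\chi}{2K}.
$$

Fix this $\sigma$. For real $t,y$ we have $|t-y|\ge(|y|-y\operatorname{sign}t)/2$. Taking $t=(\phi_\theta)_1-h_1$ and $y=\partial_1\xi_\sigma$ gives, for every $\theta$,

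$$
\mathbb E|(\phi_\theta)_1-p_1^*|\ge\frac{c_\chi}{4K}.
$$

Since $K=O(q^{2/n})$, this is the first inequality in (9). The second follows from (21) and Jensen's inequality. ∎
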